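# On the Global Convergence of Underrelaxed Gauss–Seidel and Jacobi Iterations for Continuous Surjective M-Functions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When $A$ is a nonsingular $M$-matrix, the Gauss–Seidel and Jacobi iterations solve $Ax=z$ from every initial vector [see Varga (1962)]. The main theorem of Rheinboldt (1970, Theorem 3.3) is the corresponding statement for a nonlinear system

$$Fx=z,\qquad F:R^n\to R^n. \tag{1.1}$$

It asserts that if $F$ is a continuous, surjective $M$-function, then both iterations, with any relaxation factors in $[\epsilon,1]$, $\epsilon>0$, converge from every initial vector to the unique solution of (1.1).

Rheinboldt's proof has three stages. First, each component $f_i$ is shown to be strictly increasing and onto as a function of $x_i$. Next, by a theorem going back to Ortega, the iterations started at a subsolution and at a supersolution are shown to converge monotonically. Finally, a further induction keeps the given iteration between these two. A textbook account of the theory is in Ortega and Rheinboldt (1970, Section 13.5). El Baz (1990) extended both the monotone and the global convergence theorem to asynchronous iterations; see also Miellou, El Baz, and Spiteri (1998). The earlier proofs known to me all depend on an enclosure by monotone sequences.

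In this article the theorem is proved at full strength by examining the given iteration alone. The iterates stay in a box, and so do the vectors formed by the roots of the scalar equations. If $y$ and $w$ are the componentwise upper and lower limits of these vectors, then the scalar equations give

$$Fy\le z\le Fw. \tag{1.2}$$

Inverse isotonicity turns this into $y\le w$, and convergence follows. There are no auxiliary iterations, and we do not have to show that an iteration step preserves order, that it preserves sub- or supersolutions, or that $f_i$ increases with $x_i$. The only theorems used are the intermediate value theorem and the Bolzano–Weierstrass theorem.

The box is Rheinboldt's, and the short arguments for the existence and uniqueness of the scalar roots are adapted from the proofs of his Theorems 3.1 and 2.10. The idea behind (1.2) comes from the theory of viscosity solutions. There Barles and Perthame (1987) and Barles and Souganidis (1991) prove convergence by showing that an upper limit is a subsolution and a lower limit a supersolution, and then applying a comparison principle. The contribution here is to apply an elementary form of that idea to the scalar roots, where it replaces the monotone convergence theory. I know of no earlier proof of the theorem along these lines.

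Section 2 contains the definitions and Section 3 the complete proof. Section 4 shows that, for the same class of mappings, the argument also allows suitably delayed data, errors tending to zero, and relaxation factors in $[0,1]$ with divergent sum.

## 2. M-FUNCTIONS

Vectors in $R^n$ are ordered componentwise, and $\min$, $\max$, $\liminf$, and $\limsup$ of vectors are likewise taken in each component. The components of a mapping $F$ are written $f_1,\dots,f_n$.

**DEFINITION 2.1.** A mapping $F:R^n\to R^n$ is called an *$M$-function* if it has the following two properties.

(a) It is *inverse isotone*: for all $x,y\in R^n$,

$$Fx\le Fy\quad\Longrightarrow\quad x\le y. \tag{2.1}$$

(b) It is *off-diagonally antitone*: for $j\ne i$, the function $f_i$ is nonincreasing in $x_j$ when the remaining variables are held fixed.

By raising the variables other than $x_i$ one at a time, we can restate (b) as

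$$x\le y,\quad x_i=y_i\quad\Longrightarrow\quad f_i(y)\le f_i(x). \tag{2.2}$$

This is the condition on $-F$ familiar from the theory of differential inequalities [Kamke (1932)].

## 3. CONVERGENCE OF THE TWO PROCESSES

Let $x^0,z\in R^n$ and relaxation factors $\omega_k$ be given. For $k=0,1,\dots$, and within each $k$ for $i=1,\dots,n$, step $(k,i)$ consists in finding a root $t=s_i^k$ of

$$f_i(p^{k,i}(t))=z_i \tag{3.1}$$

and putting

$$x_i^{k+1}=(1-\omega_k)\,x_i^k+\omega_k s_i^k. \tag{3.2}$$

The two processes differ only in the choice of $p^{k,i}$:

$$p^{k,i}(t)=\begin{cases}(x_1^{k+1},\dots,x_{i-1}^{k+1},\,t,\,x_{i+1}^k,\dots,x_n^k)&\text{(Gauss–Seidel)},\\[2pt] (x_1^{k},\dots,x_{i-1}^{k},\,t,\,x_{i+1}^k,\dots,x_n^k)&\text{(Jacobi)}.\end{cases} \tag{3.3}$$

We treat them together, and write $s^k=(s_1^k,\dots,s_n^k)$.

**THEOREM 3.1** [Rheinboldt (1970)]. *Suppose that $F:R^n\to R^n$ is a continuous, surjective $M$-function and that $0<\epsilon\le\omega_k\le1$ for all $k$. Then, for all $z,x^0\in R^n$ and for either process, every equation* (3.1) *has exactly one real root, and $x^k$ converges to the unique solution of $Fx=z$.*

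*Proof.* (1) *The process is well-defined and bounded.* By surjectivity, choose $u$ and $v$ with

$$Fu=\min(z,Fx^0),\qquad Fv=\max(z,Fx^0).$$

By (2.1), $x^0$ lies in the box $J=\{x\mid u\le x\le v\}$.

Assume that every component $x_j^l$ available before step $(k,i)$ lies in $[u_j,v_j]$, and write $p=p^{k,i}$. Then $u\le p(u_i)$ and $p(v_i)\le v$, in each case with equality in the $i$-th component. Hence, by (2.2),

$$f_i(p(u_i))\le f_i(u)\le z_i\le f_i(v)\le f_i(p(v_i)).$$

By continuity, (3.1) has a root $s_i^k\in[u_i,v_i]$, and by (3.2) also $x_i^{k+1}\in[u_i,v_i]$. If $t\le t'$ are any two real roots, then $Fp(t')\le Fp(t)$, since the $i$-th components agree and (2.2) applies to the others. Thus $t'\le t$ by (2.1), and the root is unique. By induction, all steps are defined, and all $x^k$, $s^k$, and $p^{k,i}(s_i^k)$ lie in $J$.

(2) *The vectors $y=\limsup s^k$ and $w=\liminf s^k$ satisfy*

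$$w\le\liminf x^k\le\limsup x^k\le y. \tag{3.4}$$

Fix $i$ and $c>y_i$, and choose $m$ such that $s_i^k\le c$ for $k\ge m$. For these $k$, (3.2) gives $x_i^{k+1}-c\le(1-\omega_k)(x_i^k-c)$, so that

$$x_i^k-c\le(1-\epsilon)^{k-m}\,|x_i^m-c|,\qquad k>m. \tag{3.5}$$

Hence $\limsup x_i^k\le c$ for every $c>y_i$, which is the upper bound in (3.4). The same argument for $-x^k$ and $-s^k$ gives the lower bound.

(3) *The vectors $y$ and $w$ coincide and solve $Fx=z$.* Fix $i$. Since $J$ is compact, there is a subsequence along which $s_i^k\to y_i$ and $p^{k,i}(s_i^k)$ tends to some point $q$. Then $q_i=y_i$, and $q\le y$ by (3.3) and (3.4). Moreover, $f_i(q)=z_i$ by (3.1) and continuity. Therefore (2.2) gives

$$f_i(y)\le f_i(q)=z_i.$$

In the same way, a subsequence with $s_i^k\to w_i$ yields a point $r\ge w$ with $r_i=w_i$, and hence $z_i=f_i(r)\le f_i(w)$. As $i$ was arbitrary,

$$Fy\le z\le Fw.$$

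Now (2.1) gives $y\le w$. By (3.4), $y=w$ and $x^k\to y$, and the last display becomes $Fy=z$. Any solution $x$ of $Fx=z$ satisfies $x\le y\le x$ by (2.1), so the solution is unique. ∎

For the unrelaxed processes we have $s^k=x^{k+1}$, and (3.4) needs no proof. In all cases, surjectivity serves only to supply the two corners of $J$.

## 4. DELAYED AND INEXACT PROCESSES

The order in which the components are updated played no role in part (3) of the proof. This suggests the more general step

$$\begin{gathered}
p_j^{k,i}(t)=x_j^{\tau_{ij}(k)}\quad(j\ne i),\qquad p_i^{k,i}(t)=t,\\
f_i(p^{k,i}(s_i^k))=z_i^k,\qquad x_i^{k+1}=(1-\omega_{k,i})\,x_i^k+\omega_{k,i}\,s_i^k.
\end{gathered}\tag{4.1}$$

The nonnegative integers $\tau_{ij}(k)$ must refer to values already available, that is, $\tau_{ij}(k)\le k+1$ for $j<i$ and $\tau_{ij}(k)\le k$ for $j>i$. The difference $z_i^k-z_i$ represents the residual left in solving the scalar equation, and a factor $\omega_{k,i}=0$ leaves the $i$-th component unchanged. For asynchronous iterations with exact solution of the scalar equations, global convergence is due to El Baz (1990).

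**THEOREM 4.1.** *Let $F:R^n\to R^n$ be a continuous, surjective $M$-function. Suppose that $z^k\to z$ and that, for all $i$ and all $j\ne i$,*

$$\lim_{k\to\infty}\tau_{ij}(k)=\infty,\qquad 0\le\omega_{k,i}\le1\quad(k\ge0),\qquad\sum_{k=0}^\infty\omega_{k,i}=\infty.$$

*Then, for every $x^0\in R^n$, the process* (4.1) *is uniquely defined and converges to the solution of $Fx=z$.*

*Proof.* Each part of the proof of Theorem 3.1 needs one change.

In (1), use the boundedness of $\{z^k\}$ to choose $u,v$ with $Fu\le Fx^0\le Fv$ and $Fu\le z^k\le Fv$ for all $k$. The induction then runs with $z_i^k$ in place of $z_i$.

In (2), replace the factor $(1-\epsilon)^{k-m}$ of (3.5) by

$$\prod_{l=m}^{k-1}(1-\omega_{l,i})\le\exp\Bigl(-\sum_{l=m}^{k-1}\omega_{l,i}\Bigr),$$

which again tends to zero.

In (3), the inequalities $q\le y$ and $r\ge w$ follow from (3.4) because $\tau_{ij}(k)\to\infty$, and $f_i(q)=f_i(r)=z_i$ because $z_i^k\to z_i$. ∎

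The divergence of the sums cannot be omitted. For $n=1$, $Fx=x$, $z^k=0$, and $x^0=1$, we have $x^k=\prod_{l<k}(1-\omega_{l,1})$. If the relaxation factors lie in $[0,1)$ and have a finite sum, this product has a positive limit, whereas the solution is $0$.
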